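# Linear Autoencoders Recover the Topic Subspace at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Srisoparp and Ponnoprat recently bounded the error with which a closed-form linear autoencoder reveals the subspace of the latent topics. Their bound contains a term that does not vanish as users are added, and it is vacuous when users and items have a bounded number of interactions on average. In this work, we remove both restrictions. We give a data-driven regularizer under which the autoencoder, followed by a standard diagonal correction, attains the minimax error up to an absolute constant. The result allows any ratio of users to items, weak topics, and very uneven user activity and item popularity, for which upper bounds are assumed known. It loses no logarithm of the number of users or items. The main tool is a new self-normalized concentration inequality for sparse co-occurrence matrices.

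## 1 Introduction

A closed-form linear autoencoder such as EASE [15] turns a binary matrix $X\in\{0,1\}^{n\times m}$ of $n$ users and $m$ items into item-item weights by inverting a regularized co-occurrence matrix $\hat G+\Lambda$. Srisoparp and Ponnoprat [14] showed that these weights also carry the topics of a latent-factor model. Their Theorem 2 compares an eigenbasis $\hat V$ computed from the weights with a matrix $S^\star$ whose columns span the topic subspace:

$$\min_W\|S^\star-\hat VW\|\le\frac{5\|\hat G-G^\star\|}{\nu^2}+\frac{2\rho}{\nu}.\tag{1}$$

Section 2 recalls the notation.

The second term of (1) leaves a floor on the relative error as $n\to\infty$. The first term is left unevaluated, and on sparse data it is dominated by a few users and items with unusually many interactions. General guarantees for heteroskedastic PCA [2, 21] do not cover such data, because they require logarithmically many interactions per item. We therefore ask how accurately the topic subspace can be estimated, and whether a linear autoencoder reaches that accuracy.

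We make three contributions.

- **The minimax rate.** Let $a_u$ be the activity of user $u$, and let $\theta$ be the relative strength of the weakest topic direction. Under the conditions of Theorem 4, the minimax error is of exact order
$$\Big(\frac1m\sum_{u=1}^n\frac{\theta^2a_u^2}{1+\theta a_u}\Big)^{-1/2}$$
for each activity profile. An estimator based on one linear autoencoder attains it, with no irreducible term.
- **Concentration without logarithms.** We bound the noise in the co-occurrence matrix by a small multiple of the signal plus an observable diagonal matrix and a multiple of the identity (Theorem 2). The bound holds even if most users have no interactions.
- **Failure of a fixed ridge.** With $n=m$ and about $d$ interactions per item, the EASE eigenspace has error tending to the maximum value 1 for every fixed $d$ (Proposition 1). For well-conditioned topics, our error is $O(d^{-1/2})$.

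**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_K$ for the $K$-th largest eigenvalue, and $\operatorname{col}$ for the column space. The matrix $\operatorname{diag}(A)$ is the diagonal part of $A$, and $\mathcal H(A)=A-\operatorname{diag}(A)$. The matrix $\operatorname{diag}(r_i)$ has diagonal entries $r_1,\dots,r_m$. The statement $\pm A\preceq B$ means $-B\preceq A\preceq B$. The letter $C$ denotes absolute constants that may change between lines.

## 2 Setup

### 2.1 Latent-factor models and normalizations

Write $\Omega=\mathbb E X$ and $d_u=\sum_iX_{ui}$.

**Assumption 1.** The entries of $X$ are independent. The matrix $\Omega$ has rank $K$ and is a product of non-negative $n\times K$ and $K\times m$ matrices. There are known numbers $a_u>0$ and $b_i\ge1$ such that
$$\sum_ib_i\le2m,\qquad \Omega_{ui}\le a_ub_i/m .$$

We call $a_u$ the *activity* of user $u$ and $b_i$ the *popularity* of item $i$. The weighted latent-factor model of [14] has $\Omega_{ui}=w^U_uw^I_i\langle\beta_{i,:},f_u\rangle$. If the inner products are scaled to be at most 1 and $\bar w$ is the mean item weight, we may take $b_i=1+w_i^I/\bar w$ and $a_u=m\bar ww_u^U$. That paper needs only pairwise independence, since it does not evaluate the noise.

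Choose deterministic user weights $0<q_u\le1/(1+a_u)$, and set
$$\hat X_{ui}=\sqrt{q_u/b_i}\,X_{ui},\qquad \hat G=\hat X^\top\hat X,\qquad \alpha_u=q_ua_u\le 1,\qquad s=\frac1m\sum_u\alpha_u^2 .$$
Then
$$\hat X_{ui}^2\le q_u\le1,\qquad \mathbb E\hat X_{ui}^2\le\alpha_u/m,\qquad \mathbb E d_u\le2a_u.\tag{2}$$
We absorb the weights into the factors, so that $\bar X=\mathbb E\hat X$ has entries $\langle\beta_{i,:},f_u\rangle$. As in [14],
$$G^\star=\mathbb E\hat G=L+D,\qquad L=\bar X^\top\bar X=\beta\Phi\beta^\top,$$
where $\Phi=\sum_uf_uf_u^\top\succ0$ and $D$ is diagonal.

### 2.2 Subspace recovery from a linear autoencoder

For a diagonal regularizer $\Lambda$, let $\hat P=(\hat G+\Lambda)^{-1}$ and $\hat A=-\mathcal H(\hat P)$. The weight matrix is $\hat A\operatorname{diag}(\hat P)^{-1}$. Let $\hat V$ consist of orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat A$. The remaining quantities in (1) are
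$$S^\star=(D+\Lambda)^{-1}-(G^\star+\Lambda)^{-1},\qquad \nu=\min_i(D+\Lambda)_{ii},\qquad \rho=\max_iL_{ii}/G^\star_{ii}.$$

The column space of $S^\star$ is that of $\beta_\Lambda=(D+\Lambda)^{-1}\beta$, so the target of [14] depends on $\Lambda$ through a rescaling of the items. To compare estimators on one target, we take $\operatorname{col}(\beta)$ as the *topic subspace*. It equals $\operatorname{col}(\beta_\Lambda)$ when $D+\Lambda$ is a multiple of the identity.

Our loss $\operatorname{dist}(\mathcal V,\mathcal V')$ is the spectral norm of the difference between the orthogonal projections onto two $K$-dimensional subspaces. Equivalently, it is the largest distance from a unit vector in one subspace to the other. If $D+\Lambda=\gamma I$ with $\gamma\le\lambda_K(L)$, the nonzero eigenvalues of $S^\star$ lie in $[1/(2\gamma),1/\gamma]$. Our loss then agrees within a factor of two with the relative error $\min_W\|S^\star-\hat VW\|/\|S^\star\|$ of [14].

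On sparse data, a better analysis of EASE cannot help, because the estimator itself fails.

**Proposition 1 (failure of a fixed ridge).** *Fix $K$ and $d,\lambda>0$. Let $n=m\to\infty$, and suppose that Assumption 1 holds with $d/(2m)\le\Omega_{ui}\le d/m$. Use the unnormalized data $\hat X=X$ and $\Lambda=\lambda I$. Then the distances from $\operatorname{col}(\hat V)$ to $\operatorname{col}(\beta)$ and to $\operatorname{col}(\beta_\Lambda)$ tend to 1 in probability. Moreover, with probability tending to 1, the right side of (1) exceeds the trivial bound $\|S^\star\|$ for every positive diagonal $\Lambda$.*

Appendix A contains the proof.

## 3 Subspace recovery under relative noise

We first restate (1) with the noise measured relative to the matrix being inverted. We also refill the diagonal of $\hat A$ by the HeteroPCA iteration of Zhang, Cai and Wu [20]. Put $A_0=\hat A$. Given $A_j$, let $\hat V_j$ consist of its $K$ leading eigenvectors, and set
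$$S_j=\hat V_j\hat V_j^\top A_j,\qquad A_{j+1}=\hat A+\operatorname{diag}(S_j).\tag{3}$$

**Theorem 1 (relative perturbation).** *Suppose that $\hat P^{-1}=L+\Psi+E$, where $\Psi$ is diagonal with smallest entry $\nu>0$ and $\pm E\preceq\eta(L+\Psi)$. Let*
$$S=\Psi^{-1}-(L+\Psi)^{-1},\qquad h=\max_iS_{ii},\qquad \sigma=\lambda_K(S).$$

*(a) We have $\min_W\|S-\hat V_0W\|\le5\eta/\nu+2h$.*

*(b) If $\max\{h,\eta/\nu\}\le\sigma/256$, then for every $j\ge0$,*
$$\tfrac12\min_W\|S-\hat V_jW\|\le\|A_j-S\|\le5\eta/\nu+2^{-j}h.$$

The proof, in Appendix B, adapts the arguments of [14] and [20]. Part (a) contains (1): take $\Psi=D+\Lambda$ and $\eta=\|\hat G-G^\star\|/\nu$, and use the inequality $h\le\rho/\nu$ from [14].

The inversion caps all eigenvalues of $S$ at $1/\nu$. Thus $S$ can be well conditioned even when $L$ is not. It remains to find a regularizer that makes $\eta$ small.

## 4 Concentration of the observed matrix

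The matrix Bernstein inequality loses a factor $\log m$, and on sparse data the spectral norm of the noise does grow with $m$. The next lemma shows that the excess can be charged to a diagonal matrix.

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^m$ be independent random vectors with $\|y_u\|\le1$, whose laws are invariant under changing the sign of any coordinate. Suppose that $0\le\kappa_u\le1$, that $\sum_u\kappa_u^2\le m$, and that*
$$\mathbb E\prod_{i\in \mathcal I}y_{ui}^2\le(\kappa_u/m)^{|\mathcal I|}$$
*for every $u$ and every set $\mathcal I$ of at least two items. Then there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that*
$$\pm\sum_u\mathcal H(y_uy_u^\top)\preceq\Xi I+\operatorname{diag}\Big(\sum_uy_{ui}^2\sum_{j\ne i}y_{uj}^2\Big).\tag{4}$$

Appendix C proves the lemma by counting non-backtracking walks. To apply it to the data, fix $t\ge1$ and define the *load* $r_i$ of item $i$ by
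$$\psi_u(k)=k\big(q_u+t\,\mathbb 1\{q_uk>8t\}\big),\qquad r_i=\sum_{u:\,X_{ui}=1}\hat X_{ui}^2\big(\alpha_u+\psi_u(d_u-1)\big).\tag{5}$$
The load is observable. It is large if the item has unusually many co-occurrences, or if an unusually active user interacted with it.

**Theorem 2 (self-normalized concentration).** *Suppose that Assumption 1 holds, $K^2\le m$, $\lambda_K(L)\ge1$, and $t\ge\max\{1,\sqrt s\}$. Then there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that*
$$\pm\mathcal H(\hat G-G^\star)\preceq t\,\Xi I+\frac1t\big(L+\operatorname{diag}(L)+6\operatorname{diag}(r_i)\big).$$
*Moreover, $\mathbb P(r_i>40t^2)\le e^{-2t}$ for every item $i$.*

See Appendix D for the proof. The first statement says that extra regularization is needed only for items with a large load. The second says that these items are rare.

## 5 Load-regularized autoencoders

Algorithm 1 replaces the diagonal of $\hat G$ by a constant $\gamma$, and raises that constant on the items with a large load.

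**Algorithm 1: the weight matrix and the topic subspace**

*Input:* $X$, $K$, the numbers $a_u,b_i,q_u$, and $\gamma\ge1$.

1. Set $t=\sqrt{\gamma+s}+\log K$. Compute $\hat G$ and the loads (5).
2. Set $\Gamma=\operatorname{diag}\big(\gamma\max\{1,r_i/(40t^2)\}\big)$.
3. Set $\hat P=(\mathcal H(\hat G)+\Gamma)^{-1}$, $\hat A=-\mathcal H(\hat P)$, and $\hat B=\hat A\operatorname{diag}(\hat P)^{-1}$.
4. Run $J=\lceil\log_2\gamma\rceil$ steps of (3).
5. Let $\hat N$ be diagonal, with entries $\gamma(\hat P+A_J)_{ii}$ clipped to $[1,2]$.
6. Return the weight matrix $\hat B$ and the subspace $\hat{\mathcal V}=\operatorname{col}(\hat N^{-1}\hat V_J)$.

The regularizer $\Lambda=\Gamma-\operatorname{diag}(\hat G)$ may have negative entries. Whenever $\mathcal H(\hat G)+\Gamma\succ0$, the matrix $\hat B$ is still a generalized linear autoencoder in the sense of [14, Definition 1]. Otherwise the algorithm may return arbitrary subspaces, and the bounds below account for this event.

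**Theorem 3 (error of the estimated subspace).** *Suppose that Assumption 1 holds, $K^2\le m$, and $1\le\gamma\le\lambda_K(L)$. Put*
$$\varepsilon=\frac{\sqrt{\gamma+s}+\log K}{\gamma},\qquad \mu=\frac{\max_iL_{ii}}{\gamma}.$$

*(a) The closed-form eigenspace satisfies $\mathbb E\operatorname{dist}(\operatorname{col}(\hat V_0),\operatorname{col}(\beta))\le C(\varepsilon+\mu)$.*

*(b) If $\mu\le2^{-12}$, then*
$$\mathbb E\operatorname{dist}(\hat{\mathcal V},\operatorname{col}(\beta))\le C\varepsilon .$$

Appendix E contains the proof. The condition on $\mu$ is an incoherence condition: no single item may carry much of the signal.

**Uniform sparsity.** Suppose that $\Omega_{ui}\le p$ and that $K$ is bounded. Let $\sigma_K$ be the $K$-th singular value of $\Omega$. Take $a_u=mp$, $b_i=1$, $q_u=1/(1+mp)$, and $\gamma=\lambda_K(L)$. Since $\sigma_K\le p\sqrt{nm}$, the bound in part (b) becomes
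$$O\Big(\frac{\sqrt{mp}}{\sigma_K}+\frac{p\sqrt{nm}}{\sigma_K^2}\Big).\tag{6}$$
If $\sigma_K\asymp p\sqrt{nm}$, this is $O\big((np)^{-1/2}+(p\sqrt{nm})^{-1}\big)$. In the setting of Proposition 1 it equals $O(d^{-1/2})$. For fixed $m$ and $p$ it equals $O(n^{-1/2})$, whereas (1) has a floor.

**Optimal user weights.** For $0<\theta\le1$, choose
$$q_u=\frac1{a_u+1/\theta},\qquad \gamma=\frac\theta m\sum_uq_ua_u^2=\frac1m\sum_u\frac{\theta^2a_u^2}{1+\theta a_u}.\tag{7}$$
Let $\mathcal M(a,b,K,\theta)$ be the set of matrices $\Omega$ that satisfy Assumption 1 and $\lambda_K(L)\ge\gamma$. If $\Omega$ equalled its upper bound $a_ub_i/m$, the nonzero eigenvalue of $L$ would lie in $[\gamma/\theta,2\gamma/\theta]$. Thus $\theta$ measures the weakest topic direction against the largest possible signal.

**Theorem 4 (minimax rate).** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $\theta\le c/K^2$. Let $a,b$ be any profiles as in Assumption 1 with $b_i\le c\theta m$, $a_ub_i\le m$, and $\gamma\ge\log^2(2K)$. Then*
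$$\frac1{C\sqrt\gamma}\le\inf_{\tilde{\mathcal V}}\ \sup_{\Omega\in\mathcal M(a,b,K,\theta)}\mathbb E\operatorname{dist}(\tilde{\mathcal V},\operatorname{col}(\beta))\le\frac C{\sqrt\gamma},$$
*where the infimum is over all estimators. Algorithm 1 with (7) attains the upper bound.*

The proof is given in Appendix F. A user contributes information quadratically in their activity up to $a_u=1/\theta$, and linearly afterwards. The weights (7) have the shape of those proposed in [14], which behave like $1/(d_u+\hat\tau)$ for active users and were derived from an approximate variance criterion. Theorem 4 shows that this shape is rate-optimal with the offset $1/\theta$.

## 6 Related Work

**Heteroskedastic and unbalanced PCA.** Expression (6) has the form of the optimal rate under Gaussian noise [3]. Diagonal deletion [2, 6] and diagonal refilling [20, 21] address unequal variances, and Zhou and Chen [21] remove the dependence on the condition number. We claim no novelty for refilling. For sparse binary data, the guarantees of [2, 21] lose logarithmic factors and need $np$ and $p\sqrt{nm}$ to grow at least logarithmically. Signal-dependent weights analogous to (7) appear in the asymptotic analysis of weighted PCA by Hong et al. [7].

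**Sparse graphs and topic models.** Le, Levina and Vershynin [10] proved that sparse adjacency matrices concentrate without logarithms after high degrees are regularized. This is the closest predecessor of Theorem 2. Applied to $X$, it gives an error of order $\sqrt{(n+m)p}/\sigma_K$, which stops improving once $n\ge m$.

For $n\gg m$, Florescu and Perkins [6] found the detection threshold of a two-block model, and Stephan and Zhu [16] obtained weak recovery for uniformly sampled long matrices. Huang et al. [8] recover low-rank probability matrices from linearly many independent pairs. Ke and Wang [9] use a frequency normalization like ours and estimate topics at rates with logarithmic factors. To our knowledge, no earlier result gives the exact order of the subspace error for each activity profile.

**Non-backtracking walks.** The idea of deriving a matrix inequality from a non-backtracking spectral radius comes from the Ihara–Bass formula and the Bethe Hessian [12, 19]. It was used for sparse random matrices in [1, 4, 5], and our walk count is a coarse form of the count in [1]. Our additions are a diagonal correction for each user, which produces the prescribed user weights exactly, and a count that does not depend on $n$. Diagonal regularizers that grow with observed degrees also appear in dropout autoencoders [13] and regularized spectral clustering [11].

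## 7 Limitations

As in the model of [14], our user and item weights are deterministic. Weights computed from the same data, as in their TEA algorithm, are not covered. We need the bounds $a_u,b_i$ and a lower bound $\gamma$ on the signal. Theorem 3 concerns our choice of regularizer, and it estimates the topic subspace rather than the individual topics. We have not optimized the constants or run experiments.

## 8 Conclusion

We replaced the perturbation bound (1) by matching upper and lower bounds on the error of the topic subspace. A regularizer computed from the item loads makes a linear autoencoder reliable on sparse data, and refilling the diagonal removes its bias. With user weights $1/(a_u+1/\theta)$, the resulting estimator is minimax optimal up to a constant.

## A Proof of Proposition 1

Fix $k\ge2$. In the bipartite graph of $X$, count the components that consist of one user and $k$ items. The expected count is at least
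$$m\binom mk\Big(\frac d{2m}\Big)^k\Big(1-\frac dm\Big)^{(k+1)m},$$
which is of order $m$. Changing one entry changes the count by at most 2, so the Efron–Stein inequality bounds its variance by $O(m)$. Hence there are at least $K$ such components with probability tending to 1.

Each component gives $\hat A$ a diagonal block $(\mathbf 1\mathbf 1^\top-I)/(\lambda(\lambda+k))$, with top eigenvalue $(k-1)/(\lambda(\lambda+k))$. Since $k$ is arbitrary, $\lambda_K(\hat A)\ge1/\lambda-o_P(1)$. Every unit vector $y\in\operatorname{col}(\hat V)$ therefore satisfies
$$1/\lambda-o_P(1)\le y^\top\hat Ay\le\sum_i\hat P_{ii}y_i^2 .$$

We always have $\hat P_{ii}\le1/\lambda$. If item $i$ has a user $u$ with $d_u\le k$, then
$$\hat P_{ii}\le\big((\lambda I+X_{u,:}^\top X_{u,:})^{-1}\big)_{ii}\le\frac1\lambda-\frac1{\lambda(\lambda+k)}.$$
Thus $y$ has mass $o_P(1)$ on these items. When $\lambda_K(\hat A)>0$, it also vanishes on the items without users, whose rows of $\hat A$ are zero. The remaining items number at most $\sum_ud_u\mathbb 1\{d_u>k\}$, which has mean at most $m(d+d^2)/k$.

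Letting $k$ grow shows that $\|\hat V^\top x\|\to0$ in probability for all unit vectors $x$ with $\|x\|_\infty=O(m^{-1/2})$. After normalization, $\Omega^\top\mathbf 1\in\operatorname{col}(\beta)$ and $(D+\lambda I)^{-1}\Omega^\top\mathbf 1\in\operatorname{col}(\beta_\Lambda)$ are such vectors. This proves the first claim.

The same components show that $\|\hat G\|\to\infty$ in probability, while $\|G^\star\|\le d^2+d$. By (8) below, $\|S^\star\|\le\|L\|/\nu^2\le d^2/\nu^2$ for every positive $\Lambda$. The second claim follows. ∎

## B Proof of Theorem 1

Let $P=(L+\Psi)^{-1}$. The Woodbury identity gives
$$S=\Psi^{-1}\beta(\Phi^{-1}+\beta^\top\Psi^{-1}\beta)^{-1}\beta^\top\Psi^{-1}\preceq\Psi^{-1}L\Psi^{-1}.\tag{8}$$
So $S\succeq0$ has rank $K$ and column space $\operatorname{col}(\Psi^{-1}\beta)$. Both $\|S\|$ and $\|P\|$ are at most $1/\nu$.

If $\eta>1/5$, then (a) holds with $W=0$, and the hypothesis of (b) fails. Assume $\eta\le1/5$. From $P/(1+\eta)\preceq\hat P\preceq P/(1-\eta)$ we obtain
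$$\|\hat P-P\|\le\frac{5\eta}{4\nu},\qquad e_0:=\|\mathcal H(\hat P-P)\|\le\frac{5\eta}{2\nu}.\tag{9}$$

Put $\delta_j=\|A_j-S\|$. Since $\hat A=\mathcal H(S)-\mathcal H(\hat P-P)$,
$$\delta_0\le e_0+h,\qquad \delta_{j+1}\le e_0+\max_i|(S_j-S)_{ii}|.$$
Weyl's inequality gives $\|A_j-S_j\|\le\delta_j$. Hence
$$\min_W\|S-\hat V_jW\|\le\|S-S_j\|\le2\delta_j.$$
This proves (a) and the first inequality in (b).

Let $\Pi$ project onto $\operatorname{col}(S)$, and put $\Pi^\perp=I-\Pi$ and $\Theta=S_j-S$. Under the hypothesis of (b), $\Pi_{ii}\le S_{ii}/\sigma\le1/256$. Suppose that $\delta_j\le\sigma/17$. With $S_j^+$ the pseudoinverse, $\Pi^\perp S=0$ gives
$$\Theta=\Pi\Theta+\Pi^\perp\Theta\Pi+\Pi^\perp\Theta S_j^+\Theta\Pi^\perp .$$
Since $\|\Theta\|\le2\delta_j$ and $\|S_j^+\|\le1/(\sigma-\delta_j)$,
$$|\Theta_{ii}|\le2\cdot\frac{2\delta_j}{16}+\frac{4\delta_j^2}{\sigma-\delta_j}\le\frac{\delta_j}2 .$$
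Thus $\delta_{j+1}\le e_0+\delta_j/2$. Induction yields $\delta_j\le2e_0+2^{-j}h$, because this bound never exceeds $6\sigma/256<\sigma/17$. ∎

## C Proof of Lemma 1

We may assume $m\ge2$. Let $\Xi$ be the least non-negative number for which (4) holds. Fix one sign and a number $z\in(0,1/2]$. Put $Y_u=\pm z\mathcal H(y_uy_u^\top)$ and $\ell=\lceil\log m\rceil$.

**Step 1: a diagonal correction for each user.** Consider $\operatorname{tr}M-\log\det M$ on the positive definite matrices $M=I+\Delta-Y_u$ with $\Delta$ diagonal. This function is strictly convex, and it tends to infinity at the boundary and at infinity. It has a unique minimizer $\Delta_u$, at which $M^{-1}$ has unit diagonal. Write
$$(I+\Delta_u-Y_u)^{-1}=I+R_u,\qquad\operatorname{diag}(R_u)=0.$$
By uniqueness, changing the sign of $y_{ui}$ changes the signs of row $i$ and column $i$ of $R_u$.

The inequality $M_{ii}(M^{-1})_{ii}\ge1$ gives $\Delta_u\succeq0$. We can therefore bound the Neumann series around $I+\Delta_u$ entrywise, which gives
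$$|(R_u)_{ij}|\le\sum_{k\ge1}z^k|y_{ui}y_{uj}|\le2z|y_{ui}y_{uj}|.\tag{10}$$
The diagonal of the identity $(I+\Delta_u-Y_u)(I+R_u)=I$ then gives
$$(\Delta_u)_{ii}=(Y_uR_u)_{ii}\le2z^2y_{ui}^2\sum_{j\ne i}y_{uj}^2.\tag{11}$$

**Step 2: reduction to non-backtracking walks.** For $w\in[0,1]$, we have $I+wR_u\succ0$. Define the symmetric matrix
$$F(w)=I-\sum_uwR_u(I+wR_u)^{-1}.$$
Then $F(0)=I$ and $F(1)=I-\sum_u(Y_u-\Delta_u)$. If $F(1)\succ0$, we divide by $z$ and use (11) to obtain (4) for the chosen sign, with $1/z$ in place of $\Xi$.

Otherwise, by continuity, $F(w)x=0$ for some $w\in(0,1]$ and $x\neq0$. Put $\phi_u=wR_u(I+wR_u)^{-1}x$. Then
$$x=\sum_u\phi_u,\qquad\phi_u=wR_u(x-\phi_u)=wR_u\sum_{v\ne u}\phi_v .$$
Let $T_{uv}$ be the sum of $R_{u_1}\cdots R_{u_\ell}$ over the sequences with $u_1=u$, $u_\ell=v$, and $u_k\ne u_{k+1}$ for all $k$. Iterating the last display gives
$$\phi_u=w^\ell\sum_vT_{uv}(x-\phi_v),\qquad x=w^\ell\sum_{u,v}T_{uv}(x-\phi_v).$$
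The linear map defined by the right sides fixes the nonzero vector $(x,\phi_1,\dots,\phi_n)$, so its Frobenius norm is at least 1. As $w\le1$, it follows that
$$Q:=\sum_{u,v}\|T_{uv}\|_F^2+\sum_u\Big\|\sum_vT_{uv}\Big\|_F^2+\sum_v\Big\|\sum_uT_{uv}\Big\|_F^2+\Big\|\sum_{u,v}T_{uv}\Big\|_F^2\ge1.$$
Hence $\mathbb P(F(1)\not\succ0)\le\mathbb EQ$.

**Step 3: counting the walks.** A *walk* is a sequence $i_0,u_1,i_1,\dots,u_\ell,i_\ell$ of items and users with $i_{k-1}\ne i_k$ and $u_k\ne u_{k+1}$. Its weight is $\prod_k(R_{u_k})_{i_{k-1}i_k}$. For a pair of walks with the same first item and the same last item, call the absolute value of the expected product of their weights the *contribution* of the pair. Since each $R_u$ has zero diagonal, $\mathbb EQ$ is at most four times the sum of all contributions.

By independence and sign invariance, a contribution vanishes unless the pair traverses every user-item edge an even number of times. The distinct edges of the pair form a connected bipartite graph, in which every user has degree at least 2. By (10), $|y_{ui}|\le1$, and the moment hypothesis, the contribution is at most
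$$(2z)^{2\ell}\prod_{\text{edges }(u,i)}\frac{\kappa_u}m .$$

Let the graph have $e$ edges, $n_I$ items and $n_U$ users, and put $g=e-n_I-n_U+1\ge0$. Every vertex other than $i_0$ and $i_\ell$ has degree at least 2. The sum of $\deg-2$ over the vertices is $2g-2$, so all degrees are at most $2g+2$.

Join the two walks into a closed walk of $4\ell$ steps. Its *shape* is obtained by naming the vertices in order of first appearance. Each step does one of three things:

- It follows one of at most $2g+2$ previously used edges.
- It moves to a new vertex.
- It takes a new edge to one of at most $4\ell$ old vertices. This happens exactly $g$ times.

There are thus at most $(2g+4)^{4\ell}(4\ell)^g$ shapes with a given $g$.

For $k\ge2$ we have $\sum_u\kappa_u^k\le m$. The sum of the edge products over all labelings of one shape is therefore at most $m^{n_I+n_U-e}=m^{1-g}$. Consequently,
$$\mathbb EQ\le4m(2z)^{2\ell}\sum_{g=0}^{4\ell}(2g+4)^{4\ell}(4\ell/m)^g .$$
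If $m$ exceeds an absolute constant, then $4\ell/m\le e^{-\ell/2}$, and the sum is at most
$$\Big(\sum_{g\ge0}(2g+4)^4e^{-g/2}\Big)^\ell.$$
For smaller $m$, the sum is bounded by an absolute constant. Since $m\le e^\ell$, both cases give $\mathbb EQ\le(Cz)^{2\ell}$.

Taking both signs, we obtain $\mathbb P(\Xi>x)\le2(C/x)^{2\ell}$ for all $x\ge2$. Integration gives $\mathbb E\,\Xi\le C$. ∎

## D Proof of Theorem 2

Write $Z=\hat X-\bar X$ and $d_{ui}=d_u-X_{ui}$. The variable $d_{ui}$ is independent of $X_{ui}$, and
$$r_i=\sum_u\hat X_{ui}^2(\alpha_u+\psi_u(d_{ui})).$$
The functions $\psi_u$ are nondecreasing on $[0,\infty)$.

**Step 1: tails of the degrees.** By (2), $\mathbb Ee^{d_u}\le e^{2(e-1)a_u}\le e^{4/q_u}$. Therefore
$$\begin{aligned}\mathbb E\big[d_u\mathbb 1\{q_ud_u>8t\}\big]&=\sum_i\Omega_{ui}\,\mathbb P(d_{ui}+1>8t/q_u)\\&\le2a_ue^{(5-8t)/q_u}\le2a_ue^{-3t/q_u}\le2\alpha_ue^{-3t}.\end{aligned}\tag{12}$$
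The last step uses $e^{1-1/q}\le q$. In particular, $\mathbb E\psi_u(d_u)\le3\alpha_u$.

**Step 2: the quadratic term.** Let $X'$ be an independent copy of $X$, and mark the quantities computed from it with a prime. Let $\zeta_u$ be row $u$ of $\hat X-\hat X'$, as a column vector, and let $k_u$ be its number of nonzero entries. Its coordinates are independent and symmetric, and $\zeta_{ui}^2\le\min\{q_u,\hat X_{ui}^2+(\hat X'_{ui})^2\}$.

Call $u$ *light* if $q_u(k_u-1)\le16t$. A light user has $\|\zeta_u\|^2\le17t$. By (2) and $s\le t^2$, Lemma 1 applies with
$$y_u=\frac{\zeta_u\,\mathbb 1\{u\text{ light}\}}{\sqrt{17t}},\qquad\kappa_u=\frac{\alpha_u}t.$$
Let $\Xi_0$ be the resulting random variable. For each other user, $k_u\ge2$, and the Cauchy–Schwarz inequality gives
$$\pm\mathcal H(\zeta_u\zeta_u^\top)\preceq(k_u-1)\operatorname{diag}(\zeta_{ui}^2).$$
Adding the bounds for the two groups,
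$$\pm\sum_u\mathcal H(\zeta_u\zeta_u^\top)\preceq17t\,\Xi_0I+\frac2t\operatorname{diag}\Big(\sum_{u:\,\zeta_{ui}\ne0}\zeta_{ui}^2\,\psi_u\big(\tfrac{k_u-1}2\big)\Big).\tag{13}$$

If $\zeta_{ui}\ne0$, then $(k_u-1)/2\le\max\{d_{ui},d'_{ui}\}$. The inner sum in (13) is thus at most
$$\sum_u\big(\hat X_{ui}^2+(\hat X'_{ui})^2\big)\big(\psi_u(d_{ui})+\psi_u(d'_{ui})\big).$$
Its conditional expectation given $X$ is at most
$$\sum_u\Big(\hat X_{ui}^2+\frac{\alpha_u}m\Big)\big(\psi_u(d_{ui})+3\alpha_u\big)\le3r_i+\Upsilon,\qquad\Upsilon:=\sum_u\frac{\alpha_u}m\big(\psi_u(d_u)+3\alpha_u\big).$$
The variable $\Upsilon$ does not depend on $i$, and $\mathbb E\Upsilon\le6s\le6t^2$.

Given $X$, the conditional expectation of $\sum_u\mathcal H(\zeta_u\zeta_u^\top)$ is $\mathcal H(Z^\top Z)$. Hence (13) gives
$$\pm\mathcal H(Z^\top Z)\preceq t\,\Xi_1I+\frac6t\operatorname{diag}(r_i),\tag{14}$$
where $\Xi_1=17\,\mathbb E[\Xi_0\mid X]+2\Upsilon/t^2$ has mean at most $C$.

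**Step 3: the linear term.** Let $U\in\mathbb R^{n\times K}$ be an orthonormal basis of $\operatorname{col}(\bar X)$, with rows $U_u^\top$. For every $x$,
$$2|\langle\bar Xx,Zx\rangle|\le\|\bar Xx\|^2/t+t\|U^\top Zx\|^2.$$
Applying this also to the coordinate vectors controls the diagonal, so
$$\pm\mathcal H(\bar X^\top Z+Z^\top\bar X)\preceq\frac{L+\operatorname{diag}(L)}t+2t\|U^\top Z\|^2I.\tag{15}$$

The columns $g_i=\sum_uZ_{ui}U_u$ of $U^\top Z$ are independent and centered, and $\mathbb Eg_ig_i^\top\preceq I/m$. Since $\lambda_K(L)\ge1$,
$$q_u\|U_u\|^2\le q_u\|\bar X_{u,:}\|^2\le\frac{\alpha_u^2}{m^2}\sum_ib_i\le\frac2m.$$
Expanding the fourth moment and using $\mathbb EZ_{ui}^4\le q_u/m$ gives
$$\sum_i\mathbb E\|g_i\|^4\le\sum_i\Big(3\big(\mathbb E\|g_i\|^2\big)^2+\sum_u\frac{q_u}m\|U_u\|^4\Big)\le\frac{3K^2+2K}m\le5.$$
This sum bounds $\mathbb E\|\sum_i(g_ig_i^\top-\mathbb Eg_ig_i^\top)\|_F^2$. Thus $\mathbb E\|U^\top Z\|^2\le1+\sqrt5$.

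Since $\mathcal H(\hat G-G^\star)=\mathcal H(Z^\top Z+\bar X^\top Z+Z^\top\bar X)$, adding (14) and (15) proves the first claim with $\Xi=\Xi_1+2\|U^\top Z\|^2$.

**Step 4: the loads.** Let
$$\tilde r_i=\sum_u\hat X_{ui}^2\big(\alpha_u+\min\{q_ud_{ui},8t\}\big).$$
The summands are independent and lie in $[0,9t]$, and $\mathbb E\tilde r_i\le3s\le3t^2$. The exponential Markov inequality at parameter $1/(9t)$ gives
$$\mathbb P(\tilde r_i>33t^2)\le\exp\Big(\frac{3(e-1)t^2-33t^2}{9t}\Big)\le e^{-3t}.$$
Also,
$$0\le r_i-\tilde r_i\le2t\sum_u\hat X_{ui}^2d_{ui}\mathbb 1\{q_ud_{ui}>8t\}.$$
By (12), the right side has mean at most $4t^3e^{-3t}$. It therefore exceeds $7t^2$ with probability at most $te^{-3t}$. Altogether, $\mathbb P(r_i>40t^2)\le(1+t)e^{-3t}\le e^{-2t}$. ∎

## E Proof of Theorem 3

The loss is at most 1, so we may assume $\mu\le2^{-12}$ in both parts. We have $\varepsilon=t/\gamma$, and both $1/t$ and $1/\gamma$ are at most $\varepsilon$.

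**Step 1: the relative noise.** Put $\Psi=\Gamma-\operatorname{diag}(L)$ and $E=\mathcal H(\hat G-G^\star)$. Then
$$\mathcal H(\hat G)+\Gamma=L+\Psi+E,\qquad\Gamma/2\preceq\Psi\preceq\Gamma,\qquad\nu\ge\gamma/2.$$
The definition of $\Gamma$ gives $6r_i/t\le240\varepsilon\Gamma_{ii}$. By Theorem 2,
$$\pm E\preceq\varepsilon(\Xi+241)(L+\Gamma)\preceq\eta(L+\Psi),\qquad\eta:=2\varepsilon(\Xi+241).$$
Hence $\mathbb E\eta\le C\varepsilon$.

**Step 2: the items with a large load.** Let $\mathcal B=\{i:r_i>40t^2\}$. Let $V$ be an orthonormal basis of $\operatorname{col}(\beta)$, and put $\chi=\|V_{\mathcal B,:}\|$. Theorem 2 and $t\ge\log K$ give
$$\mathbb E\chi^2\le\mathbb E\|V_{\mathcal B,:}\|_F^2\le Ke^{-2t}\le e^{-t}\le t^{-2}.$$
Thus $\mathbb E\chi\le\varepsilon$.

It now suffices to bound the loss in (b) by $C(\eta+\chi+\varepsilon)$, and the loss in (a) by $C(\eta+\chi+\mu)$. These bounds are trivial unless $\eta\le2^{-11}$ and $\chi\le1/2$, which we assume from now on. In particular, $\mathcal H(\hat G)+\Gamma\succ0$.

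**Step 3: the conditioning of $S$.** We have $L\succeq\gamma VV^\top$ and $\Psi^{-1}\preceq(2/\gamma)I$. Hence
$$S\succeq\Psi^{-1}V\big(\gamma^{-1}I+V^\top\Psi^{-1}V\big)^{-1}V^\top\Psi^{-1}\succeq\frac\gamma3\Psi^{-1}VV^\top\Psi^{-1}.$$
For $i\notin\mathcal B$ we have $\Psi_{ii}\le\gamma$, so
$$\sigma\ge\frac{1-\chi^2}{3\gamma}\ge\frac1{4\gamma}.$$
By (8), $h\le4\mu/\gamma$. The hypothesis of Theorem 1(b) therefore holds, and
$$\gamma\|A_j-S\|\le10\eta+4\mu2^{-j}.\tag{16}$$

**Step 4: the loss.** Let $x\in\operatorname{col}(\beta)$ be a unit vector. Then $y=\gamma\Psi^{-1}x$ lies in $\operatorname{col}(S)$, and $\|y\|\le2$. Writing $y=SS^+y$, we obtain from Theorem 1(b) and (16) that
$$\|y-\hat V_j\hat V_j^\top y\|\le\frac{2\|A_j-S\|}\sigma\|y\|\le C(\eta+\mu2^{-j}).\tag{17}$$

The quantity $|\gamma/\Psi_{ii}-1|$ is at most $2\mu$ outside $\mathcal B$, and at most 1 on $\mathcal B$. Thus $\|x-y\|\le2\mu+\chi$. Together with (17) for $j=0$, this proves (a).

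For (b), let $N=\operatorname{diag}(\max\{1,\gamma/\Psi_{ii}\})$, whose entries lie in $[1,2]$. The diagonal entries of $\gamma N^{-1}\Psi^{-1}$ equal 1 outside $\mathcal B$ and lie in $(0,1]$ on $\mathcal B$. Hence $\|x-N^{-1}y\|\le\chi$.

We have $\Psi^{-1}=P+S$ and $2^{-J}\le1/\gamma\le\varepsilon$, and clipping is a contraction. So (9) and (16) give
$$\|\hat N^{-1}-N^{-1}\|\le\|\hat N-N\|\le C(\eta+\varepsilon).$$
Combining these two estimates with (17) for $j=J$,
$$\|x-\hat N^{-1}\hat V_J\hat V_J^\top y\|\le C(\eta+\chi+\varepsilon).$$
The vector subtracted from $x$ lies in $\hat{\mathcal V}$, which proves (b). ∎

## F Proof of Theorem 4

**Upper bound.** With the weights (7), $\alpha_u=\theta a_u/(1+\theta a_u)$, so $s\le\gamma$. Moreover,
$$L_{ii}\le\frac{b_i}{m^2}\sum_uq_ua_u^2=\frac{b_i\gamma}{\theta m}\le c\gamma.$$
Finally, $1\le b_i\le c\theta m$ implies $K^2\le m$. For $c\le2^{-12}$, Theorem 3(b) applies with $\varepsilon\le3/\sqrt\gamma$.

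**Lower bound.** We use two standard results.

- *Matrix Chernoff inequality* [17]. Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $R$, whose expectation is at least $\lambda I$. Its smallest eigenvalue is below $\lambda/2$ with probability at most $Ke^{-\lambda/(8R)}$.
- *Assouad's lemma* [18]. Let distributions be indexed by $\omega\in\{\pm1\}^k$, with total variation distance at most $1/2$ whenever the indices differ in one coordinate. If $\omega$ is uniform, every estimator of $\omega$ has expected Hamming error at least $k/4$.

The constants below do not depend on $c$, provided that $c$ is small enough.

**Step 1: the item factors.** Put $\pi_i=b_i/\sum_jb_j$ and $\|x\|_\pi^2=\sum_i\pi_ix_i^2$. Then $1/(2m)\le\pi_i\le c\theta$. Let $\mathcal J$ consist of the $\lfloor m/2\rfloor$ least popular items. They have $b_i\le4$ and total $\pi$-mass at most $1/2$.

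Let $T\in\mathbb R^{m\times K}$ have zero rows on $\mathcal J$ and independent random signs elsewhere. Consider the $\pi$-weighted Gram matrix of $[\mathbf 1,T]$ restricted to $\mathcal J^c$. Its diagonal entries are at least $1/2$. Its off-diagonal part has expected squared Frobenius norm at most $K(K+1)c\theta\le1/16$. We may thus fix $T$ so that this Gram matrix is at least $I/4$.

Set $\delta^2=4608K^2\theta\le1$, and let $\tau\in(0,1]$ be chosen later. For $\omega\in\{\pm1\}^{\mathcal J}$, extended by zero to all items, define
$$B^\omega=2\,\mathbf 1\mathbf 1^\top+\delta\big(T+\tau\omega(e_1-e_2)^\top\big)\in[1,3]^{m\times K},$$
where $e_1,e_2$ are coordinate vectors of $\mathbb R^K$. Let $\mathcal V^\omega=\operatorname{col}(\operatorname{diag}(\sqrt{b_i})B^\omega)$. Distances between these subspaces equal the distances between the spaces $\operatorname{col}(B^\omega)$ in the norm $\|\cdot\|_\pi$.

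For $x\in\mathbb R^K$, put $Q(x)=4(\mathbf 1^\top x)^2+\delta^2\|x\|^2$. The part of $\|B^\omega x\|_\pi^2$ on $\mathcal J^c$ is at least $Q(x)/4$, and the part on $\mathcal J$ is at most $2Q(x)$. This has two consequences. First,
$$(B^\omega)^\top\operatorname{diag}(b_i)B^\omega\succeq\frac{m\delta^2}4I.\tag{18}$$
Second, each vector of $\operatorname{col}(B^\omega)$ has at least $1/9$ of its squared norm outside $\mathcal J$. A vector supported on $\mathcal J$ is therefore at distance at least one third of its norm from $\operatorname{col}(B^\omega)$.

The vector $v^\omega=T(e_1-e_2)/2+\tau\omega$ belongs to $\operatorname{col}(B^\omega)$ and has entries in $[-1,1]$. If $\omega$ and $\omega'$ differ in $k$ places, then
$$\operatorname{dist}(\mathcal V^\omega,\mathcal V^{\omega'})\ge\frac{\|v^\omega-v^{\omega'}\|_\pi}3\ge\frac\tau3\sqrt{\frac{2k}m}\ge\frac{2\tau k}{3m}.\tag{19}$$

**Step 2: the user factors.** Draw $f_1,\dots,f_n$ independently and uniformly from $\{1,2\}^K$, and set
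$$\Omega_{ui}=\frac{a_ub_i}{12Km}\langle B^\omega_{i,:},f_u\rangle\in\Big[\frac{a_ub_i}{12m},\frac{a_ub_i}{2m}\Big]\subset\Big[0,\frac12\Big].\tag{20}$$
The matrices $q_ua_u^2f_uf_u^\top$ have norm at most $4Km$, and their sum has expectation at least $m\gamma I/(4\theta)$. The sum is therefore at least $m\gamma I/(8\theta)$, except with probability at most
$$p_0=Ke^{-\gamma/(128K\theta)}.$$
Outside this exceptional event, (18) gives
$$\lambda_K(L)\ge\frac1{144K^2m^2}\cdot\frac{m\delta^2}4\cdot\frac{m\gamma}{8\theta}=\gamma.$$
Then $\Omega\in\mathcal M(a,b,K,\theta)$, and its topic subspace is $\mathcal V^\omega$.

**Step 3: the information about one sign.** Let $\omega$ and $\omega'$ differ only at $i\in\mathcal J$. Reveal $\mathcal F_u=(f_{u1}+f_{u2},f_{u3},\dots,f_{uK})$ for every user. This can only increase the Kullback–Leibler divergence between the two laws of the data.

Given $\mathcal F_u$, the variable $\xi_u=f_{u1}-f_{u2}$ is either zero or a uniform sign. We can write
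$$\Omega_{uj}=\Omega^0_{uj}+\frac{a_ub_j\delta}{12Km}\,\xi_uv^\omega_j,$$
where $\Omega^0_{uj}$ is determined by $\mathcal F_u$ and does not depend on $\omega$.

The pair $(\mathcal F_u,(X_{uj})_{j\ne i})$ has the same law under $\omega$ and $\omega'$. Let $\bar\xi_u$ be the conditional mean of $\xi_u$ given this pair. Conditionally on the pair, $X_{ui}$ is Bernoulli with mean
$$\Omega^0_{ui}\pm\frac{a_ub_i\delta\tau}{12Km}\bar\xi_u,$$
with opposite signs under $\omega$ and $\omega'$. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. By (20), $b_i\le4$, and $\delta^2/K^2=4608\theta$, user $u$ contributes at most
$$C\tau^2\frac{\theta a_u}m\,\mathbb E\bar\xi_u^2.$$

If $\mathcal F_u$ forces $\xi_u=0$, then $\bar\xi_u=0$. Otherwise, let $P_\pm$ be the product laws of $(X_{uj})_{j\ne i}$ given $\mathcal F_u$ and $\xi_u=\pm1$. Then
$$\begin{aligned}\mathbb E[\bar\xi_u^2\mid\mathcal F_u]&=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\\&\le\mathrm{KL}(P_+\,\|\,P_-)\le C\theta\sum_j\frac{a_ub_j}m\le C\theta a_u .\end{aligned}$$
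Since also $\bar\xi_u^2\le1$, we have $\mathbb E\bar\xi_u^2\le C\theta a_u/(1+\theta a_u)$. Summing over the independent users bounds the total divergence by $C\tau^2\gamma$.

**Step 4: conclusion.** Take $\tau=c'/\sqrt\gamma$ for a small absolute constant $c'$. By Pinsker's inequality, Assouad's lemma applies.

Given any subspace estimator, estimate $\omega$ by the index of the nearest $\mathcal V^\omega$. By (19) and the triangle inequality, the loss is at least $\tau/(3m)$ times the Hamming error. Since $|\mathcal J|\ge m/3$, the loss averaged over $\omega$, the user factors and the data is at least $\tau/36$. The worst-case risk over $\mathcal M(a,b,K,\theta)$ is therefore at least $\tau/36-p_0$.

Finally, $K\le e^\gamma$, $\gamma\ge1$ and $K\theta\le c$ give
$$p_0\le\exp\Big(-\Big(\frac1{128c}-1\Big)\gamma\Big)\le\frac\tau{72}$$
for small enough $c$. The minimax risk is at least $c'/(72\sqrt\gamma)$. ∎
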